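\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts}
\def\qed{\hfill$\diamondsuit$}
\def\R{\mathbb{R}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\title{Alternating Least Squares for Three or More Principal Components on a Shaped Region Can Fail to Converge for Almost Every Data Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Flexible principal component analysis fits a low-rank exponential family model on an arbitrarily shaped region by alternating generalized linear models, which is alternating least squares for normal data. The factors are known to diverge in some cases, but one may still expect the fitted values to converge outside a null set of data. For every number $k\ge3$ of principal components, we construct a region on which the opposite holds. For almost every normal data set, there is an open set of starting values from which the fitted values have no limit, although every step has a unique solution and the maximum likelihood fit exists and is unique. The region is a rectangle with $O(k^4)$ additional rows and columns. Nonconvergence also holds for Poisson and binomial data with canonical links under explicit nondegeneracy conditions. On block diagonal copies of the region, with normal or Poisson data and bounded canonical parameters, exponentially many random restarts are needed to obtain one convergent run. For $k=1$, the fitted values converge on every region for almost every data set. The case $k=2$ remains open.
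\end{abstract}

\section{Introduction}
\label{sec:introduction}

Principal component analysis (PCA) of a complete matrix is computed by singular value decomposition (SVD). SVD is not available if the observations are counts or fill only part of the matrix. For these cases, Zhang, Yang, Song, and Su~\cite{zhang2021} propose flexible PCA (FPCA), which maximizes the likelihood of the low-rank model of~\cite{collins2001} over an arbitrarily shaped region. Following~\cite{gabriel1998}, they fit the scores and the loadings in turn by generalized linear models (GLMs), starting from independent ${\cal N}(0,1)$ loadings. The algorithm is called alternating GLM (AGLM), or alternating least squares (ALS) for normal data. Their Theorem~1 asserts that the final solution is a local maximizer, and they report that five random starts were enough in their simulations.

The goal of this article is to find out how much of such a guarantee can hold on arbitrary regions. Two obstacles are known. The maximum may not be attained~\cite{gillis2011}, and descent methods may be trapped at singular points by barriers~\cite{dai2011}. Both allow the factors to diverge while the fitted values settle down. A much weaker guarantee therefore remains plausible: for almost every data set and almost every start, the fitted values inside the region converge to something.

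We show that this guarantee fails as soon as the number $k$ of principal components (PCs) is at least three. On one fixed region, \emph{almost every} normal data set has a positive probability of nonconvergence under the random start (Theorem~\ref{thm:main} and Corollary~\ref{cor:normal}). Thus, neither added noise nor a large spectral gap removes the problem. The theorem covers other exponential families under explicit nondegeneracy conditions, including a Poisson example whose counts are all $1$, $2$, or $4$. On $N$ disjoint copies of the region, with normal or Poisson data and bounded canonical parameters, a run converges with probability at most $e^{-cN}$ (Corollary~\ref{cor:restart}). For $k=1$, the weak guarantee is true on every region (Theorem~\ref{thm:one}). We do not settle $k=2$.

In the literature, every cluster point of the parameters in a two-block method is known to be stationary~\cite{grippo2000}, which says nothing when the parameters diverge. Convergence has been proved with a ridge penalty or with uniformly well-conditioned subproblems~\cite{uschmajew2015,xu2013}, and the analysis of the fitted values in~\cite{espig2015} assumes bounded parameters. Recovery guarantees for incomplete matrices use random regions~\cite{jain2013} or positive rank-one data~\cite{gamarnik2016}. For rank-one approximation of a complete tensor, Wang and Chu~\cite{wang2014} proved convergence for almost every data set, and Uschmajew~\cite{uschmajew2015} proved it for every data set. The closest published negative results that we know are the nonconvergent block coordinate methods of Powell~\cite{powell1973} and of Bolte and Pauwels~\cite{bolte2022}. Their objective functions are designed for the purpose. Here the objective is the usual likelihood, and the data are not designed.

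Our construction borrows two ideas. The first is that projections onto a slowly turning subspace can drag a point a long way at almost no cost. It is familiar from quantum measurement~\cite{aharonov1980} and from divergent products of projections in Hilbert space~\cite{kopecka2014}. The second is the connection between affine scaling and Newton's method for logarithmic barriers~\cite{bayer1989}. The new point is that AGLM can produce its own turning subspace, whatever the data.

The article is organized as follows. Section~\ref{sec:method} gives the construction and the proofs. Section~\ref{sec:application} applies them to normal data, count data, and random restarts. Section~\ref{sec:discussion} discusses the limits of the results.

\section{Method}
\label{sec:method}

We recall the model and the algorithm in Section~\ref{subsec:model} and define the region in Section~\ref{subsec:region}. We construct an oscillation of some auxiliary loadings in Section~\ref{subsec:oscillation} and transfer it to the fitted values in Section~\ref{subsec:nonconvergence}. We treat $k=1$ in Section~\ref{subsec:one}.

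\subsection{Statistical Model and Algorithm}
\label{subsec:model}

Let $x_{ij}$ be observed for $(i,j)$ in a region ${\cal S}\subseteq\{1,\dots,n\}\times\{1,\dots,p\}$. We use the simple FPCA model of~\cite{zhang2021} with the canonical link. Up to terms that do not affect the scores $\alpha_i\in\R^k$ and the loadings $\beta_j\in\R^k$, the negative loglikelihood, which we call the loss, is
\begin{equation}
\label{eq:loss}
L=\sum_{(i,j)\in{\cal S}}\{b(\omega_{ij})-x_{ij}\omega_{ij}\},\qquad \omega_{ij}=\alpha_i^\top\beta_j .
\end{equation}
We assume that $b:\R\to\R$ is smooth with $b''>0$. This includes the normal, Poisson, and binomial distributions.

Given $\beta^{(t)}$, AGLM minimizes $L$ over $\alpha$ to obtain $\alpha^{(t+1)}$ (the row step) and then over $\beta$ to obtain $\beta^{(t+1)}$ (the column step). The \emph{fitted values} are $\omega^{(t)}=(\alpha_i^{(t)\top}\beta_j^{(t)})_{(i,j)\in{\cal S}}$. Multiplying $\beta^{(0)}$ by a nonzero scalar multiplies every $\beta^{(t)}$ by that scalar and leaves the fitted values unchanged. We write $|\cdot|$ for the Euclidean norm.

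\subsection{The Region}
\label{subsec:region}

Fix $k\ge3$, $m\ge k$, and $q\ge k+2$. The region ${\cal S}_{k,m,q}$ has three kinds of columns. The \emph{main} columns are labeled $1,\dots,q$. The \emph{small} columns are one \emph{moving} column, labeled $0$, and $k^2+4k$ \emph{helpers}. The remaining columns are \emph{private}.

There are $m$ \emph{long} rows, labeled $1,\dots,m$, each consisting of all main and small columns. Their entries in the main columns form the $m\times q$ \emph{main block}. All other rows are \emph{short}, which means that they have exactly $k$ entries. Table~\ref{tab:rows} lists the short rows that contain a small column. Each driving, steering, or locking row has its own helper. Each row of the table that needs private columns takes them from its own \emph{private block}, which consists of $k$ new columns and $k$ new short rows containing exactly these columns. Thus, $O(k^4)$ rows and columns are added to the main block.

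\begin{table}[ht]
\caption{\label{tab:rows}Short rows that contain a small column.}
\begin{center}
\small
\begin{tabular}{lllll}\hline
Type & Number of rows & Main column & Small columns & Private columns\\\hline
Driving & $4k$ & none & $0$ and a helper & $k-2$\\
Steering & $1$ & column $k+2$ & $0$ and a helper & $k-3$\\
Locking & $k-1$ for each $1\le j\le k+1$ & column $j$ & a helper & $k-2$\\
Pin & $k$ for each helper & none & that helper & $k-1$\\\hline
\end{tabular}
\end{center}
\end{table}

We call the main columns $1,\dots,k+1$ \emph{locked}. We impose three conditions on the data.
\begin{itemize}
\item[(C1)] The loss of the main block alone has a stationary point $(U^*,V^*)\in\R^{m\times k}\times\R^{q\times k}$, with rows $u_i^*$ and $v_j^*$. Both matrices have rank $k$, the Hessian is positive semidefinite with nullity $k^2$, and any $k$ of $v_1^*,\dots,v_{k+1}^*$ are linearly independent.
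\item[(C2)] For every small column $j$, the vector $\mu_j=\sum_{i=1}^m\{b'(0)-x_{ij}\}u_i^*$ satisfies $\mu_j^\top v^*_{k+2}\ne0$.
\item[(C3)] For every entry of a short row, $z_{ij}=(b')^{-1}(x_{ij})$ exists and is nonzero. On every private block, the $k\times k$ matrix $(z_{ij})$ is nonsingular.
\end{itemize}
The nullity $k^2$ is the smallest possible, because $(UA^{-\top},VA)$ has the same fit as $(U,V)$. Hence (C1) asks for a nondegenerate local maximizer of the likelihood of a complete matrix, with loadings in general position.

The mechanism is as follows. The loadings of the small columns will be of order $1/t$ relative to the main loadings. A short row is fitted exactly, so its score is then of order $t$. In the column step, such a row almost confines the main loading in it to a hyperplane. The locking rows thereby fix the directions of the locked loadings. The steering row confines the loading of column $k+2$ to a hyperplane that depends on the moving column. We make this hyperplane oscillate at speed $1/t$. It drags the fitted values at speed $1/t$, which is not summable, while the loss changes at rate $1/t^2$, which is summable.

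\subsection{Oscillation of the Small Columns}
\label{subsec:oscillation}

Let $W=(w_j)$ collect one vector in $\R^k$ for each small column, and let $f^*=(f_j^*)$ collect one for each private column. For a row $i$ of Table~\ref{tab:rows}, define $\nu_i^0(W)\in\R^k$ by the $k$ equations
\begin{equation}
\label{eq:nu0}
\nu_i^{0\top}w_j=z_{ij}\ \ (j\text{ small}),\qquad \nu_i^{0\top}v_j^*=0\ \ (j\text{ main}),\qquad \nu_i^{0\top}f_j^*=0\ \ (j\text{ private}),
\end{equation}
where $j$ runs over the columns of the row. For a small column $j$, put
\[
M_j(W)=\sum_i b''(z_{ij})\nu_i^0\nu_i^{0\top},\qquad \Phi_j(W)=w_j-M_j(W)^{-1}\mu_j,
\]
where the sum is over the short rows containing $j$. We will see that the rescaled small loadings follow the vector field $\Phi=(\Phi_j)$. AGLM never changes the private loadings, so $f^*$ is set by the starting value. This freedom compensates for arbitrary data.

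\begin{lem}
\label{lem:oscillation}
Under (C1)--(C3), there are vectors $f^*$, linearly independent within each private block, a compact set ${\cal K}$ with nonempty interior, and $\eta>0$ with the following properties.
\begin{itemize}
\item[(a)] On ${\cal K}$, the systems~\eqref{eq:nu0} are nonsingular, every $M_j$ is positive definite, and $\mu_j^\top w_j>0$. For each locked column, the vectors $\nu_i^0$ of its $k-1$ locking rows are linearly independent.
\item[(b)] If $W\in{\cal K}$, $0<h\le\eta$, and $|\epsilon|\le\eta$, then $W+h\{\Phi(W)+\epsilon\}\in{\cal K}$.
\item[(c)] Along any sequence $W_t$ of such steps with $\sum_t h_t=\infty$, the lines spanned by the vector $\nu_i^0(W_t)$ of the steering row have two cluster points at an angle of at least $\eta$.
\end{itemize}
\end{lem}

\noindent
{\bf Proof.} For a small column $j$, let $d_j=\sum_ib''(z_{ij})z_{ij}^2$, $\pi_{ij}=b''(z_{ij})z_{ij}^2/d_j$, $\lambda_j=\mu_j/d_j$, and $\tilde\nu_{ij}=\nu_i^0/z_{ij}$. Then $\pi_{ij}>0$, $\sum_i\pi_{ij}=1$, $\tilde\nu_{ij}^\top w_j=1$, and
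\begin{equation}
\label{eq:Phi}
\Phi_j=w_j-\Big(\sum_i\pi_{ij}\tilde\nu_{ij}\tilde\nu_{ij}^\top\Big)^{-1}\lambda_j .
\end{equation}
In Steps 1--3, each helper $j$ is held at a point $c_j$ with $\lambda_j^\top c_j=1$. Step 4 keeps it near that point.

Consider a driving or steering row $i$ with helper $j$. Suppose that $\ell,\ell'$ are linearly independent, that the other $k-2$ vectors of the row form a basis of $\{\ell,\ell'\}^\perp$, and that
\begin{equation}
\label{eq:helper}
\ell^\top c_j=0,\qquad \ell'^\top c_j=z_{ij}/z_{i0}.
\end{equation}
If $\ell^\top w_0\ne0$, then~\eqref{eq:nu0} is nonsingular, and substitution shows that
\begin{equation}
\label{eq:pair}
\tilde\nu_{i0}=\ell'+\frac{1-\ell'^\top w_0}{\ell^\top w_0}\,\ell .
\end{equation}

\medskip\noindent
{\it Step 1: the steering row.} Choose its $c_j$ and its private vectors so that, together with $v^*_{k+2}$, they are linearly independent. Take $\ell,\ell'$ as above, and choose $w^\circ$ with $\lambda_0^\top w^\circ=1$ and $\ell^\top w^\circ\neq0$. By adding a multiple of $\ell$ to $\ell'$, we may assume that $\ell'^\top w^\circ=1$. Since $\ell'^\top v_{k+2}^*=0$, (C2) shows that $\ell'$ is not parallel to $\lambda_0$. Hence there is a $k\times(k-1)$ matrix $E$, whose columns form a basis of $\lambda_0^\perp$, with $E^\top\ell'=(\gamma,0,\dots,0)^\top$ and $0<\gamma\le1$. We use the coordinates
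\[
w_0=\rho(w^\circ+E\xi),\qquad R=(\xi_1^2+\xi_2^2)^{1/2},
\]
and the compact set
\[
{\cal D}=\{|\rho-1|\le\gamma/20,\ \ 1/4\le R\le1/2,\ \ |\xi_l|\le1/2\text{ for }3\le l\le k-1\}.
\]
We scale $E$ down so that $\ell^\top w_0$ has a constant nonzero sign on ${\cal D}$. The numerator in~\eqref{eq:pair} is $1-\rho(1+\gamma\xi_1)$. On ${\cal D}$, it is negative when $\xi_1\ge1/5$ and positive when $\xi_1\le-1/5$. Therefore, the steering lines over these two parts of ${\cal D}$ form disjoint compact sets.

\medskip\noindent
{\it Step 2: the driving rows.} Write the velocity $\Phi_0$ as $(\dot\rho,\dot\xi)$, so that $\Phi_0-w_0=\vartheta w_0+\rho E\dot\xi$ with $\vartheta=\dot\rho/\rho-1$. Put
\[
s_i=\rho E^\top\tilde\nu_{i0},\qquad \bar s=\sum_i\pi_{i0}s_i,\qquad \Sigma=\sum_i\pi_{i0}s_is_i^\top-\bar s\bar s^\top .
\]
The matrix $M_0$ is positive definite if $\Sigma$ is. By~\eqref{eq:Phi}, $\sum_i\pi_{i0}\tilde\nu_{i0}(\vartheta+s_i^\top\dot\xi)=-\lambda_0$. Multiplying this equation by $w_0^\top$ and by $\rho E^\top$, we obtain
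\begin{equation}
\label{eq:chart}
\dot\rho/\rho=1-\rho-\bar s^\top\dot\xi,\qquad \Sigma\dot\xi=\rho\bar s .
\end{equation}

Given $a,a'\in\R^{k-1}$, define $\ell,\ell'$ for a driving row $i$ by the identities $\ell^\top w_0=\rho(1+a^\top\xi)$ and $\ell'^\top w_0=\rho\,a'^\top\xi/\pi_{i0}$. Then~\eqref{eq:pair} gives
\begin{equation}
\label{eq:Psi}
s_i=\frac{a}{1+a^\top\xi}+\frac{\rho}{\pi_{i0}}\Psi_{a,a'}(\xi),\qquad \Psi_{a,a'}(\xi)=a'-\frac{a'^\top\xi}{1+a^\top\xi}\,a .
\end{equation}
Our target is the field
\[
F(\xi)=P\xi-\Big(\frac{\xi_l}{1-\xi_l^2}\Big)_{l=1}^{k-1},\qquad P\xi=\big(\tfrac{11}{10}\xi_1-\xi_2,\ \xi_1+\tfrac{11}{10}\xi_2,\ 0,\dots,0\big)^\top .
\]
We have $\xi_1F_1+\xi_2F_2=R^2/10-\sum_{l\le2}\xi_l^4/(1-\xi_l^2)$, and the last sum lies between $R^4/2$ and $R^4/(1-R^2)$. Hence $\xi_1F_1+\xi_2F_2$ is positive at $R=1/4$ and negative at $R=1/2$. Also, $\xi_lF_l<0$ at $|\xi_l|=1/2$ for $l\ge3$, and on ${\cal D}$,
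\[
\xi_1F_2-\xi_2F_1\ge R^2-R^4/(1-R^2)>0 .
\]

Let $e_l$ be the standard basis of $\R^{k-1}$. Then
\[
\Psi_{e_l,e_l/2}+\Psi_{-e_l,-e_l/2}=-\frac{\xi_le_l}{1-\xi_l^2},\qquad \Psi_{-\tau Pe_l,e_l/\tau}+\Psi_{0,-e_l/\tau}=\frac{\xi_lPe_l}{1-\tau(Pe_l)^\top\xi}.
\]
Sum the first identity over all $l$ and the second over $l=1,2$. For a fixed small $\tau>0$, this gives a sum $\tilde F$ of $2k+2$ fields $\Psi_{a,a'}$ that has the strict signs just verified for $F$.

Let $K$ be large. Assign the pairs $(a,\sqrt K a')$ from this sum to $2k+2$ driving rows. Divide the other $2k-2$ driving rows into pairs $\{i,i'\}$, one for each $l$, and assign $(0,\pm K\kappa_le_l)$ to them, where $\kappa_l=(1/\pi_{i0}+1/\pi_{i'0})^{-1/2}$. The vector $s_i$ of the steering row is bounded on ${\cal D}$ and does not depend on $K$. By~\eqref{eq:Psi}, uniformly on ${\cal D}$,
\[
\bar s=\rho\sqrt K\tilde F+O(1),\qquad \Sigma=\rho^2K^2I+O(K).
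\]
Thus,~\eqref{eq:chart} becomes
\[
\dot\xi=K^{-3/2}\{\tilde F(\xi)+O(K^{-1/2})\},\qquad \dot\rho/\rho=1-\rho+O(K^{-1}).
\]
Fix $K$ so large that $\Sigma$ is positive definite, $\Phi_0$ points strictly inward on every face of ${\cal D}$, and the polar angle of $(\xi_1,\xi_2)$ has a positive derivative along $\Phi_0$ throughout ${\cal D}$.

These properties survive a small change of the vectors $\ell,\ell'$. Since $k\ge3$, we may therefore assume that $\ell,\ell',\lambda_j$ are linearly independent for each driving row and its helper $j$. Then~\eqref{eq:helper} and $\lambda_j^\top c_j=1$ have a solution $c_j$. We take a basis of $\{\ell,\ell'\}^\perp$ as the private vectors of the row.

\medskip\noindent
{\it Step 3: the locking rows.} For a locked column $j'$, assign the vectors $\ell$ of a basis of $(v_{j'}^*)^\perp$ to its locking rows. In each row, let the private vectors complete $v^*_{j'}$ to a basis of $\ell^\perp$, and place its helper at a point $c_j$ with $\lambda_j^\top c_j=1$ and $\ell^\top c_j\ne0$. Then $\nu_i^0$ is a nonzero multiple of $\ell$.

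By compactness, there is $\sigma_0>0$ such that all nonsingularity, sign, and separation properties in Steps 1--3, as well as $\lambda_j^\top w_j>0$, hold when $w_0\in{\cal D}$ and $|w_j-c_j|\le\sigma_0$ for all helpers. None of these properties involves the pins.

\medskip\noindent
{\it Step 4: the pins.} Fix a helper and drop its index. Let $\pi_1,\dots,\pi_k$ be the weights of its pins, and let $\pi_*$ and $\tilde\nu_*$ belong to its one other short row. Choose $\zeta_1,\dots,\zeta_k$ spanning $c^\perp$ with $\sum_l\pi_l\zeta_l=0$. For $0<\kappa\le1$, the vectors $\ell_l=\lambda+\zeta_l/\kappa$ form a basis of $\R^k$. Take a basis of $\ell_l^\perp$ as the private vectors of pin $l$. The vector $\tilde\nu$ of this pin is then $\ell_l/(\ell_l^\top w)$.

Use the coordinates $y=Tw=(\ell_l^\top w)_{l\le k}$, and put $\varpi=(\pi_l)_{l\le k}/(1-\pi_*)$. Then $Tc={\bf 1}$, $\lambda^\top w=\varpi^\top y$, and $\zeta_l^\top w=\kappa(y_l-\varpi^\top y)$. Hence $T^{-1}=c\varpi^\top+O(\kappa)$. For a small $\sigma$ independent of $\kappa$, the ball $|y-{\bf 1}|\le\sigma$ therefore lies in $|w-c|\le\sigma_0$. There $\tilde\nu_*$ is bounded and $\tilde\nu_*^\top w=1$, so $T^{-\top}\tilde\nu_*=\varpi/(\varpi^\top y)+O(\kappa)$. Let
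\[
B(y)=\varpi^\top y-\sum_l\pi_l\log y_l-\pi_*\log(\varpi^\top y).
\]
Then $\nabla B({\bf 1})=0$ and $(\nabla^2B)y=\varpi-\nabla B$. By~\eqref{eq:Phi},
\begin{align*}
T\Phi&=y-(\nabla^2B)^{-1}\varpi+O(\kappa)=-(\nabla^2B)^{-1}\nabla B+O(\kappa)\\
&=-(y-{\bf 1})+O(|y-{\bf 1}|^2+\kappa).
\end{align*}
Choose $\sigma$ and then $\kappa$ small. The field now points strictly inward on $|y-{\bf 1}|=\sigma$.

\medskip\noindent
{\it Step 5: conclusion.} Complete the chosen private vectors to a basis within each private block. Let ${\cal K}$ be the product of ${\cal D}$ and the balls of Step 4. Then (a) holds. The set ${\cal K}$ is given by finitely many smooth inequalities, and $\Phi$ points strictly inward wherever one of them is active. For small $\eta$, a step in (b) increases the slack of every nearly active inequality and is too short to violate the others. This proves (b).

For small $\eta$, each step also increases the polar angle by an amount between two positive constant multiples of $h_t$. If $\sum_th_t=\infty$, the sequence therefore visits both $\{\xi_1\ge1/5\}$ and $\{\xi_1\le-1/5\}$ infinitely often. The separation in Step 1 gives (c), after $\eta$ is decreased if necessary. \qed

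\subsection{Nonconvergence of the Fitted Values}
\label{subsec:nonconvergence}

Let $\varphi(V,W)$ be the loss of the long rows with main loadings $V$ and small loadings $W$, minimized over their scores. By strict convexity and the implicit function theorem, the minimizer $U(V,W)$ is unique and smooth near $(V^*,0)$, with $U(V^*,0)=U^*$. We have $\varphi(VA,WA)=\varphi(V,W)$ for invertible $A$. Put $\varphi_0(V)=\varphi(V,0)-\varphi(V^*,0)$.

On $q\times k$ matrices $\Delta$ with rows $\Delta_j$, we use the inner product
\[
\langle\Delta,\Delta'\rangle=\sum_{i=1}^m\sum_{j=1}^q b''(u_i^{*\top}v_j^*)(u_i^{*\top}\Delta_j)(u_i^{*\top}\Delta'_j)
\]
and its norm $\|\cdot\|$. Gradients, Hessians, and projections in $V$ refer to this inner product. The Hessian $H$ of $\varphi_0$ at $V^*$ is a Schur complement of the Hessian in (C1). Hence $0\preceq H\preceq I$ and $\ker H=\{V^*A:A\in\R^{k\times k}\}$. Define
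\[
{\cal L}=\{\Delta:\ \Delta_j\in\R v_j^*\text{ for locked }j,\ \ \langle\Delta,V^*\rangle=0\}.
\]
A $k\times k$ matrix with $k+1$ eigenvectors in general position is scalar. Thus, ${\cal L}\cap\ker H=\{0\}$, and there is $\theta<1$ such that
\begin{equation}
\label{eq:contract}
\|(I-H)\Delta\|\le\theta\|\Delta\|,\qquad\Delta\in{\cal L}.
\end{equation}

Call $V$ \emph{normalized} if $\langle V-V^*,V^*\rangle=0$. Let $\psi(V)=(v_j/|v_j|-v_j^*/|v_j^*|)_{j=1}^{k+1}$ record the directions of the locked loadings. For normalized $V$ near $V^*$, the distance from $V-V^*$ to ${\cal L}$ is $O(|\psi(V)|)$. By Taylor expansion, for normalized $V$ in a fixed neighborhood of $V^*$,
\begin{equation}
\label{eq:growth}
c\|V-V^*\|^2-C|\psi(V)|^2\le\varphi_0(V)\le C\|V-V^*\|^2
\end{equation}
for some $c,C>0$.

A \emph{state} $(V,W,f,h,r)$, with $V$ normalized, represents the loadings
\begin{equation}
\label{eq:state}
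\beta_j=(r/h)v_j\ \ (j\text{ main}),\qquad \beta_j=rw_j\ \ (j\text{ small}),\qquad\beta_j=f_j\ \ (j\text{ private}).
\end{equation}
Fix $f^*$, ${\cal K}$, and $\eta$ from Lemma~\ref{lem:oscillation}, and let $0<\delta\le\eta$ be small. A state is \emph{admissible} if
\[
\|V-V^*\|\le\delta,\qquad W\in{\cal K},\qquad |f-f^*|\le\delta,\qquad 0<h,r\le\delta.
\]
From now on, constants may depend on the data and on the choices in Lemma~\ref{lem:oscillation}, but not on $\delta$ or the state.

For a row $i$ of Table~\ref{tab:rows}, let $\nu_i$ solve
\begin{equation}
\label{eq:nu}
\nu_i^\top w_j=z_{ij}\ \ (j\text{ small}),\qquad\nu_i^\top v_j=hz_{ij}\ \ (j\text{ main}),\qquad\nu_i^\top f_j=rz_{ij}\ \ (j\text{ private}).
\end{equation}
Let $\Pi$ be the orthogonal projection onto
\[
{\cal A}=\{\Delta:\ \nu_i^\top\Delta_j=0\text{ whenever a short row $i$ contains a main column }j\},
\]
and put $g=\Pi\nabla\varphi_0(V)$. By Lemma~\ref{lem:oscillation}(a), $\nu_i$ and $\Pi$ are smooth functions of the state with bounded derivatives, including at $h=0$ and $r=0$. Moreover,
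\begin{equation}
\label{eq:basic}
\nu_i=\nu_i^0(W)+O(\delta),\qquad V-\Pi V=O(h),\qquad \sum(\nu_i^\top\Delta_j)^2\asymp\|\Delta-\Pi\Delta\|^2,
\end{equation}
where the sum is over the pairs $(i,j)$ in the definition of ${\cal A}$.

\begin{lem}
\label{lem:step}
There are $C_1,C_2\ge1$ such that the following holds for all small $\delta$. At an admissible state with $\|g\|\le C_1h$, the row and column steps have unique solutions. The new loadings are represented by a state $(V^+,W^+,f,h^+,r^+)$ with $0<r^+<r$ such that
\begin{itemize}
\item[(i)] $W^+=W+h\{\Phi(W)+\epsilon\}$ with $|\epsilon|\le\eta$;
\item[(ii)] $h-C_2h^2\le h^+\le h-h^2/2$ and $\|g^+\|\le C_1h^+$;
\item[(iii)] $\|V^+-V\|\le C_2h$ and $|\varphi_0(V^+)-\varphi_0(V)|+|\psi(V^+)-\psi(V)|\le C_2h^2$;
\item[(iv)] up to errors of at most $C_2h$, the new fitted values equal $U(V,0)V^\top$ on the main block, $0$ on the rest of the long rows, and $z_{ij}$ on the short rows.
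\end{itemize}
\end{lem}

\noindent
{\bf Proof.} By scale invariance, we may compute the iteration at the loadings $(V,hW,(h/r)f)$. Put $\varepsilon=\|g\|+h=O(\delta)$. We do not use the bound $\|g\|\le C_1h$ until $C_1$ has been chosen.

{\it Row step.} The long rows receive the scores $U(V,hW)=U^*+O(\delta)$. Each short row has $k$ linearly independent loadings and is fitted exactly. A row of Table~\ref{tab:rows} receives the score $\nu_i/h$.

{\it Private columns.} All residuals in a private column vanish, and the scores of its private block are linearly independent by (C3). Its current loading is therefore the unique minimizer.

{\it Small columns.} Write the new loading as $hw_j+h^2D_j$. The loss of the column, divided by $h^2$, is strictly convex in $D_j$. Its gradient is
\[
\sum_{i=1}^m\{b'(u_i^\top(hw_j+h^2D_j))-x_{ij}\}u_i+\sum_{i\text{ short}}\frac{b'(z_{ij}+h\nu_i^\top D_j)-b'(z_{ij})}{h}\,\nu_i ,
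\]
which equals $\mu_j+M_j(W)D_j+O(\delta)$ for bounded $D_j$. Hence the minimizer exists, and
\begin{equation}
\label{eq:D}
D_j=-M_j(W)^{-1}\mu_j+O(\delta).
\end{equation}

{\it Main columns.} Write the new loadings as $V+\Delta$. Up to a constant, their loss is
\[
Q(\Delta)=Q_1(\Delta)+\sum\{b(z_{ij}+\nu_i^\top\Delta_j/h)-b(z_{ij})-b'(z_{ij})\nu_i^\top\Delta_j/h\},
\]
where $Q_1$ comes from the long rows and the sum is as in~\eqref{eq:basic}. The Hessian of $Q_1$ is $I+O(\delta+\|\Delta\|)$, and its gradient at zero is
\[
G=\nabla_V\varphi(V,hW)=\nabla\varphi_0(V)+O(h)=O(\delta).
\]
Let $\|\Delta\|_h=\|\Pi\Delta\|+h^{-1}\|\Delta-\Pi\Delta\|$. On $\|\Delta\|_h\le1$, all arguments of $b$ are bounded, so $b''$ is bounded below. Since $\|\Pi G\|+h\|G\|=O(\varepsilon)$, it follows from~\eqref{eq:basic} that
\[
Q(\Delta)-Q(0)\ge c\|\Delta\|_h^2-C\varepsilon\|\Delta\|_h
\]
on this ball. As $Q$ is strictly convex, it has a unique minimizer, which satisfies
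\begin{equation}
\label{eq:size}
\Delta=O(\varepsilon),\qquad\Delta-\Pi\Delta=O(h\varepsilon).
\end{equation}
The terms from the short rows are constant in the directions of ${\cal A}$. Hence $\Pi\nabla Q_1(\Delta)=0$, and
\begin{equation}
\label{eq:Delta}
\Delta=-\Pi G+O(\delta\varepsilon)=-g+O(h+\delta\|g\|).
\end{equation}

{\it The new state.} Put $\varsigma=1+\langle\Delta,V^*\rangle/\|V^*\|^2=1+O(\varepsilon)$. The new loadings are represented by
\[
V^+=\frac{V+\Delta}{\varsigma},\qquad W^+=\frac{W+hD}{1-h},\qquad h^+=\frac{(1-h)h}{\varsigma},\qquad r^+=(1-h)r .
\]
Then~\eqref{eq:D} gives (i). Since $\varphi$ is invariant under a common scaling of its arguments, $\langle G,V\rangle=-h\sum_j\mu_j^\top w_j+O(\delta h)$. By~\eqref{eq:basic} and~\eqref{eq:Delta},
\[
\langle\Delta,V^*\rangle=-\langle G,\Pi V\rangle+O(\delta\varepsilon)=h\sum_j\mu_j^\top w_j+O(\delta\varepsilon).
\]
The last sum is positive by Lemma~\ref{lem:oscillation}(a). Therefore,
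\begin{equation}
\label{eq:scale}
1-C\delta\varepsilon\le\varsigma\le1+C\varepsilon .
\end{equation}

{\it The projected gradient.} By homogeneity,
\[
\nabla\varphi_0(V^+)=\varsigma\nabla\varphi_0(V+\Delta)=\nabla\varphi_0(V)+H\Delta+O(\delta\varepsilon).
\]
This gradient is $O(\delta)$, and $\Pi^+-\Pi=O(\varepsilon)$. Using~\eqref{eq:Delta}, we obtain
\[
g^+=\Pi(I-H)g+O(h+\delta\|g\|).
\]
For locked $j$, the row $g_j$ lies on a line at an angle $O(\delta)$ from $v_j^*$. Since $\langle\nabla\varphi_0(V),V\rangle=0$, we also have
\[
\langle g,V^*\rangle=\langle\nabla\varphi_0(V),\Pi V-V\rangle+O(\delta\|g\|)=O(\delta\varepsilon).
\]
Thus, $g$ is within $O(\delta\varepsilon)$ of ${\cal L}$. By~\eqref{eq:contract}, there is $C_0\ge1$ with
\[
\|g^+\|\le(\theta+C_0\delta)\|g\|+C_0h .
\]
Now take $C_1=2C_0/(1-\theta)$ and assume $\|g\|\le C_1h$, so that $\varepsilon=O(h)$. For small $\delta$, the last display and~\eqref{eq:scale} give (ii).

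{\it The slow quantities.} By~\eqref{eq:size}, $V^+-V=O(h)$ and
\[
\varphi_0(V^+)-\varphi_0(V)=\langle g,\Delta\rangle+\langle\nabla\varphi_0(V),\Delta-\Pi\Delta\rangle+O(h^2)=O(h^2).
\]
For locked $j$, write $\Delta_j=av_j+\Delta_j^\perp$ with $a=O(h)$ and $v_j^\top\Delta_j^\perp=0$. For its locking rows, $\nu_i^\top\Delta_j^\perp=\nu_i^\top\Delta_j-ahz_{ij}=O(h^2)$. These $k-1$ linear forms are uniformly independent on $v_j^\perp$, so $\Delta_j^\perp=O(h^2)$. This proves (iii). Part (iv) follows from the row step,~\eqref{eq:D}, and~\eqref{eq:size}. \qed

\begin{thm}
\label{thm:main}
Let $k\ge3$, $m\ge k$, and $q\ge k+2$. For every data set on ${\cal S}_{k,m,q}$ satisfying (C1)--(C3), there is a nonempty open set of starting values $\beta^{(0)}$ with the following properties.
\begin{itemize}
\item[(i)] Every row step and every column step of AGLM has a unique solution.
\item[(ii)] The fitted values are bounded and $|\omega^{(t+1)}-\omega^{(t)}|=O(1/t)$, but the fitted values on the main block do not converge.
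\item[(iii)] No cluster point of $\omega^{(t)}$ is the fit of a stationary point of the likelihood.
\end{itemize}
In particular, these events have positive probability under independent ${\cal N}(0,1)$ starting values.
\end{thm}

\noindent
{\bf Proof.} Fix a small $\delta$. We first find an open set of admissible starting states with
\begin{equation}
\label{eq:start}
\|g_0\|<C_1h_0,\qquad|\psi(V_0)|<\delta^3,\qquad4C_2h_0<\varphi_0(V_0)<\delta^3 .
\end{equation}
Take $f=f^*$ and an interior point $W_0$ of ${\cal K}$, and let $i$ be the steering row. Choose $v'$ close to $v^*_{k+2}$ with $\nu_i^0(W_0)^\top v'\ne0$. Let $\nu'$ solve~\eqref{eq:nu} for this row with $v_{k+2}=v'$ and $h=r=0$. Then $\nu'^\top v^*_{k+2}\ne0$, since otherwise $\nu'=\nu_i^0(W_0)$ by uniqueness. Hence the affine space
\[
{\cal P}=\{V\in V^*+{\cal L}:\ \nu'^\top v_{k+2}=0\}
\]
does not contain $V^*$. Its distance from $V^*$ tends to zero as $v'\to v^*_{k+2}$, because we can put $v_{k+2}=v'$ and restore the normalization by rescaling $v_1$. By~\eqref{eq:growth}, if $v'$ is close enough to $v_{k+2}^*$, then $\varphi_0$ has a local minimizer $V_0$ on ${\cal P}$ with $\|V_0-V^*\|<\delta$, $\psi(V_0)=0$, and $0<\varphi_0(V_0)<\delta^3$.

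At $V_0$ with $h=r=0$, the steering vector is $\nu'$, again by uniqueness. The space ${\cal A}$ is then spanned by $V_0$ and the directions of ${\cal P}$, so $g=0$. For $h_0=r_0>0$, smoothness of $\Pi$ gives $g_0=O(\delta h_0)$. Thus,~\eqref{eq:start} holds for small $h_0$. With $r_0$ fixed, $(V,W,f,h)$ are local coordinates for the loadings~\eqref{eq:state}, and all of our inequalities are strict. This gives the open set.

We next show that the state remains admissible. As long as Lemma~\ref{lem:step} applies, its part (ii) gives $\sum_th_t^2\le2h_0$. Its part (iii) and~\eqref{eq:start} then give
\begin{equation}
\label{eq:level}
\varphi_0(V_0)/2\le\varphi_0(V_t)\le2\delta^3,\qquad|\psi(V_t)|\le2\delta^3 .
\end{equation}
By~\eqref{eq:growth}, $\|V_t-V^*\|^2=O(\delta^3)$, which is less than $\delta^2$. By Lemma~\ref{lem:oscillation}(b), $W_t\in{\cal K}$. By induction, Lemma~\ref{lem:step} applies for all $t$. It follows that $h_t\asymp1/t$, that $g_t\to0$, and that $\psi(V_t)$ converges. This proves (i) and the two bounds in (ii).

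Suppose that the fitted values on the main block converge. Then so does $U(V_t,0)V_t^\top$. Any two cluster points $V,V'$ of $V_t$ therefore satisfy $V'=VA$ for some $A$. Their locked rows have the same directions, so $A$ is scalar, and the normalization gives $A=I$. Thus, $V_t$ converges to some $V_\infty$.

By Lemma~\ref{lem:oscillation}(c) and~\eqref{eq:basic}, the hyperplanes $\nu_i^\perp$ of the steering row have two distinct cluster points. Together they span $\R^k$. Since $g_t\to0$, the gradient $\nabla\varphi_0(V_\infty)$ is orthogonal to
\[
\{\Delta:\ \Delta_j\in\R v_{\infty,j}\text{ for locked }j\},
\]
a subspace of codimension $k^2-1$. By invariance, it is also orthogonal to the $k^2$-dimensional subspace $\{V_\infty A\}$. The two subspaces meet only in $\R V_\infty$, so they span the whole space. Hence $\nabla\varphi_0(V_\infty)=0$. The matrices $V^*A$ form a manifold of critical points of $\varphi_0$ whose tangent space at $V^*$ is $\ker H$. By the Morse--Bott lemma, it contains every critical point near $V^*$. Thus, $\varphi_0(V_\infty)=0$, which contradicts~\eqref{eq:level}. This proves (ii).

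By Lemma~\ref{lem:step}(iv), a cluster point $\omega$ has zero residuals on the short rows, and $\omega_{i0}=0$ on the long rows. If it were the fit of a stationary point $(\alpha,\beta)$, the likelihood equation of column $0$ would be $\sum_{i\le m}\{b'(0)-x_{i0}\}\alpha_i=0$. Multiplying by $\beta_{k+2}$ would give $\sum_{i\le m}\{b'(0)-x_{i0}\}\omega_{i,k+2}=0$. This sum equals $\mu_0^\top v^*_{k+2}+O(\delta)$, which is nonzero by (C2). This proves (iii). \qed

\subsection{Convergence with One PC}
\label{subsec:one}

No such region exists for $k=1$. We follow the strategy used for complete tensors in~\cite{mohlenkamp2013,wang2014}, which combines a connected cluster set with isolated critical points. On a shaped region, a cluster point need not have a rank-one completion, so we treat each possible support separately.

\begin{thm}
\label{thm:one}
Let $k=1$ and let ${\cal S}$ be any region. For Lebesgue almost every $x\in b'(\R)^{\cal S}$, the fitted values of AGLM converge for every starting value and every choice among minimizers.
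\end{thm}

\noindent
{\bf Proof.} For such $x$, the loss~\eqref{eq:loss} is coercive in $\omega$ and strongly convex on each sublevel set. Each step minimizes it over a linear subspace that contains the previous fit. Hence the fits after the row and column steps are bounded, and their successive differences tend to zero. Their cluster set is therefore connected. By the likelihood equations, every cluster point $\omega$, with residuals $r_{ij}=x_{ij}-b'(\omega_{ij})$, satisfies
\begin{equation}
\label{eq:margins}
\sum_jr_{ij}\omega_{ij}=0\ \text{ for all }i,\qquad\sum_ir_{ij}\omega_{ij}=0\ \text{ for all }j.
\end{equation}

Let ${\cal E}$ be the support of a nonzero cluster point $\omega$, and let
\[
{\cal T}=\{(\alpha_i\beta_j)_{(i,j)\in{\cal E}}:\ \text{all }\alpha_i,\beta_j\ne0\}.
\]
In each orthant that it meets, ${\cal T}$ is a linear subspace in logarithmic coordinates. It is thus a closed submanifold of $(\R\setminus\{0\})^{\cal E}$, and it contains $\omega_{\cal E}$. Its tangent space there consists of the arrays $((s_i+s'_j)\omega_{ij})$. By~\eqref{eq:margins}, $(\omega_{\cal E},r_{\cal E})$ lies in the normal bundle of ${\cal T}$, which has dimension $|{\cal E}|$.

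By Sard's theorem, almost every $x_{\cal E}$ is a regular value of the map $(\omega_{\cal E},r_{\cal E})\mapsto b'(\omega_{\cal E})+r_{\cal E}$ on this bundle, and hence has countably many preimages. There are finitely many supports. For almost every $x$, the cluster set is therefore countable. Being connected, it is a single point. \qed

\section{Application}
\label{sec:application}

We verify the conditions of Theorem~\ref{thm:main} for normal data and for an explicit array of counts. We then bound the benefit of random restarts.

\subsection{Normal Data}

\begin{cor}
\label{cor:normal}
Let $b(\omega)=\omega^2/2$, $k\ge3$, $m\ge k$, and $q\ge k+2$. For almost every data set on ${\cal S}_{k,m,q}$, the maximum likelihood fit on the region exists and is unique, and the conclusions of Theorem~\ref{thm:main} hold for ALS.
\end{cor}

\noindent
{\bf Proof.} It suffices to prove the claims almost surely for independent ${\cal N}(0,1)$ entries. The singular values of the main block, padded with zeros, satisfy $\sigma_k>\sigma_{k+1}$. Let $U^*V^{*\top}$ be its rank-$k$ truncated SVD, with $U^*$ orthonormal. The Schur complement $H$ has $k^2$ zero eigenvalues, and its other eigenvalues are $1-\sigma_l^2/\sigma_s^2>0$ for $s\le k<l\le q$. The column space of $V^*$ is uniformly distributed, so any $k$ rows of $V^*$ are linearly independent. This gives (C1). Given the main block, (C2) and (C3) exclude only the zeros of nonzero polynomials.

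In the same way, the long rows have a unique best rank-$k$ fit, and any $k$ of its loadings are linearly independent. With private loadings in general position, every short row is fitted exactly. The resulting fit is the unique optimal one. \qed

\subsection{Count Data}

For Poisson data, $b(\omega)=e^\omega$ and $z_{ij}=\log x_{ij}$. The first part of (C3) says that the counts in the short rows are at least two.

\begin{cor}
\label{cor:poisson}
Let $k\ge3$. On ${\cal S}_{k,k,k+2}$, put the count $1$ in the off-diagonal entries of the first $k$ columns of the main block, $4$ on the diagonal of every private block, and $2$ in all other entries. Then the conclusions of Theorem~\ref{thm:main} hold for Poisson AGLM.
\end{cor}

\noindent
{\bf Proof.} The main block is fitted exactly by $U^*=I$ and $V^{*\top}=(\log2)(I,{\bf 1},{\bf 1})$. Since the residuals vanish, the Hessian is positive semidefinite, and its null space is the kernel of the differential of $(U,V)\mapsto UV^\top$. This differential is onto, so the nullity is $k^2$. Any $k$ columns of $(I,{\bf 1})$ are linearly independent, which completes (C1). We have $\mu_j=-{\bf 1}$, which gives (C2). On a private block, $(z_{ij})=(\log 2)(I+{\bf 1}{\bf 1}^\top)$, which gives (C3). \qed

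\subsection{Random Restarts}

Call a run \emph{convergent} if all of its steps have solutions and its fitted values converge.

\begin{cor}
\label{cor:restart}
Let $k\ge3$, and let the region consist of $N$ copies of ${\cal S}_{k,k,k+2}$ on disjoint rows and columns. Suppose that the observations are independent and are either all normal with a fixed positive variance or all Poisson, with canonical parameters in a fixed bounded interval. There is $c>0$, independent of $N$ and of these parameters, such that the probability that any of $J$ runs from independent ${\cal N}(0,1)$ starting values is convergent is at most $Je^{-cN}$. The probability is over both the data and the starting values.
\end{cor}

\noindent
{\bf Proof.} On one copy, consider the Borel set of pairs $(x,\beta^{(0)})$ for which all steps have unique solutions and the fitted values do not converge. In the normal case, it has positive Lebesgue measure by Corollary~\ref{cor:normal} and Fubini's theorem, and the joint density is uniformly bounded below on bounded sets. In the Poisson case, the probability of the array in Corollary~\ref{cor:poisson} is uniformly bounded below. In both cases, the set has probability at least some $c>0$. AGLM acts separately on the copies, which are independent. One run is therefore convergent with probability at most $(1-c)^N$. A union bound completes the proof. \qed

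\section{Discussion}
\label{sec:discussion}

In this article, we show that monotonicity of the likelihood does not give AGLM a final solution on arbitrary regions when $k\ge3$. Along the runs in Theorem~\ref{thm:main}, the changes in the fitted values tend to zero, so a stopping rule based on them will be met. The reported fit nevertheless has no limit as the tolerance decreases. By Corollary~\ref{cor:normal}, almost sure convergence on our region cannot be restored by any assumption that admits a set of normal data of positive measure. A guarantee must restrict the region or the starting value, or change the algorithm. For example, ALS converges once a positive ridge penalty is added~\cite[Theorem 12]{uschmajew2015}.

The results have several limitations. They concern the simple FPCA model with the canonical link, and (C3) excludes Bernoulli data. The region is built for the purpose, and the loadings of its private columns are not identified, even when the optimal fit is unique. We give no numerical lower bound for the amplitude of the oscillation or for its probability on a single copy, and both may be very small. The results therefore do not contradict the behavior reported in~\cite{zhang2021} for images and randomly missing entries. Theorem~\ref{thm:one} does not claim that the limit is a local maximizer, and it says nothing about an individual array of counts.

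The steering row contains one main column and two small columns, so our construction needs $k\ge3$. Whether the fitted values converge on every region for almost every data set and starting value when $k=2$ remains open.

\begin{thebibliography}{99}
\bibitem{aharonov1980} Aharonov, Y. and Vardi, M. (1980). Meaning of an individual ``Feynman path''. {\it Physical Review D}, {\bf 21}, 2235--2240.
\bibitem{bayer1989} Bayer, D.A. and Lagarias, J.C. (1989). The nonlinear geometry of linear programming. I. Affine and projective scaling trajectories. {\it Transactions of the American Mathematical Society}, {\bf 314}, 499--526.
\bibitem{bolte2022} Bolte, J. and Pauwels, E. (2022). Curiosities and counterexamples in smooth convex optimization. {\it Mathematical Programming}, {\bf 195}, 553--603.
\bibitem{collins2001} Collins, M., Dasgupta, S., and Schapire, R.E. (2001). A generalization of principal components analysis to the exponential family. {\it Advances in Neural Information Processing Systems}, {\bf 14}.
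\bibitem{dai2011} Dai, W., Milenkovic, O., and Kerman, E. (2011). Subspace evolution and transfer (SET) for low-rank matrix completion. {\it IEEE Transactions on Signal Processing}, {\bf 59}. arXiv:1006.2195.
\bibitem{espig2015} Espig, M., Hackbusch, W., and Khachatryan, A. (2015). On the convergence of alternating least squares optimisation in tensor format representations. arXiv:1506.00062.
\bibitem{gabriel1998} Gabriel, K.R. (1998). Generalised bilinear regression. {\it Biometrika}, {\bf 85}, 689--700.
\bibitem{gamarnik2016} Gamarnik, D. and Misra, S. (2016). A note on alternating minimization algorithm for the matrix completion problem. arXiv:1602.02164.
\bibitem{gillis2011} Gillis, N. and Glineur, F. (2011). Low-rank matrix approximation with weights or missing data is NP-hard. {\it SIAM Journal on Matrix Analysis and Applications}, {\bf 32}, 1149--1165.
\bibitem{grippo2000} Grippo, L. and Sciandrone, M. (2000). On the convergence of the block nonlinear Gauss--Seidel method under convex constraints. {\it Operations Research Letters}, {\bf 26}, 127--136.
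\bibitem{jain2013} Jain, P., Netrapalli, P., and Sanghavi, S. (2013). Low-rank matrix completion using alternating minimization. {\it Proceedings of the 45th ACM Symposium on Theory of Computing}. arXiv:1212.0467.
\bibitem{kopecka2014} Kopeck\'a, E. and M\"uller, V. (2014). A product of three projections. {\it Studia Mathematica}, {\bf 223}, 175--186.
\bibitem{mohlenkamp2013} Mohlenkamp, M.J. (2013). Musings on multilinear fitting. {\it Linear Algebra and its Applications}, {\bf 438}, 834--852.
\bibitem{powell1973} Powell, M.J.D. (1973). On search directions for minimization algorithms. {\it Mathematical Programming}, {\bf 4}, 193--201.
\bibitem{uschmajew2015} Uschmajew, A. (2015). A new convergence proof for the higher-order power method and generalizations. {\it Pacific Journal of Optimization}, {\bf 11}. arXiv:1407.4586.
\bibitem{wang2014} Wang, L. and Chu, M.T. (2014). On the global convergence of the alternating least squares method for rank-one approximation to generic tensors. {\it SIAM Journal on Matrix Analysis and Applications}, {\bf 35}, 1058--1072.
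\bibitem{xu2013} Xu, Y. and Yin, W. (2013). A block coordinate descent method for regularized multiconvex optimization with applications to nonnegative tensor factorization and completion. {\it SIAM Journal on Imaging Sciences}, {\bf 6}, 1758--1789.
\bibitem{zhang2021} Zhang, T., Yang, B., Song, Q., and Su, J. (2021). Flexible principal component analysis for exponential family distributions. arXiv:2108.06876.
\end{thebibliography}

\end{document}
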